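# Near-optimal online load balancing with constantly many moves per job on related machines and on few machine types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online makespan minimization when jobs arrive, never depart, and may be reassigned at a job-individual cost. We consider uniformly related machines with arbitrary speeds, and unrelated machines of a fixed number $K$ of types. For every $\varepsilon>0$, we give a deterministic $(1+\varepsilon)$-competitive algorithm in which the number of moves of *each single job* is bounded by a constant depending only on $\varepsilon$ (and $K$). The reassignment factor is therefore constant for all cost functions simultaneously. To our knowledge, no such scheme was known even for identical machines and unit costs. For boundedly many machine types, this gives the fully scalable tradeoff that Berndt, Eberle, and Megow (Oper. Res. Lett. 2022) asked for.

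*Keywords:* Online load balancing, Reassignment cost, Recourse, Approximation schemes

## 1. Introduction

An online scheduler commits to decisions before it knows the input, and it loses at least a constant factor for doing so. A scheduler that recomputes everything after each arrival loses nothing, but it may move the same job again and again. We ask how often a job has to move if the loss is to be negligible.

Jobs $1,2,\dots$ arrive one per round and never depart. Job $j$ takes time $p_{i,j}\in(0,\infty]$ on machine $i\in[m]$. After every round, all known jobs must be assigned to machines. An algorithm is *$\alpha$-competitive* if its maximum load after each round $t$ is at most $\alpha C^\star_{\max}(t)$, where $C^\star_{\max}(t)$ is the optimal makespan of the first $t$ jobs.

We follow the cost model of Berndt, Eberle, and Megow [6]. Each assignment or reassignment of job $j$ costs $c_j\ge0$. The algorithm has *reassignment factor* $\beta$ if, for every $t$, it pays at most $\beta\sum_{j\le t}c_j$ in the first $t$ rounds. Unit costs give the *recourse* model, and costs equal to job sizes give the amortized *migration* model.

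For restricted assignment, where $p_{i,j}\in\{p_j,\infty\}$, the authors of [6] ask whether there is a fully scalable tradeoff between the competitive ratio and the reassignment factor. Some structure on the machines is necessary for this. Without it, even for unit sizes and unit costs, a ratio below 2 forces a factor of $\Omega(\log n)$ on $n$ jobs [11]. We consider two standard environments that have offline approximation schemes.

* On *related machines*, $p_{i,j}=p_j/s_i$ with arbitrary speeds $s_i$.
* On *unrelated machines of $K$ types*, $p_{i,j}$ depends only on $j$ and the type of $i$. This includes restricted assignment with $K$ eligibility classes of machines.

The number of machines is arbitrary in both. We show that ratio $1+\varepsilon$ is achievable while every job is assigned only a constant number of times, where the constant depends on $\varepsilon$ and $K$. The algorithm never looks at the costs, so it is cost-oblivious in the sense of [5].

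### 1.1. Related work

General reassignment costs go back to Westbrook [19]. Andrews, Goemans, and Zhang [2] obtain constant ratios with constant reassignment factors on identical and related machines, even with departures. Their ratio on related machines is 32.

For restricted assignment, Gupta, Kumar, and Stein [12] achieve ratio $O(\log\log mn)$ with constant recourse, and [6] extends this to arbitrary costs. For unrelated machines, Krishnaswamy, Li, and Suriyanarayana [15] obtain ratio $2+\varepsilon$ with $O_\varepsilon(\log n)$ amortized recourse. Awerbuch et al. [3] bound the number of moves of each job, but this bound and their ratio are both logarithmic.

Ratio $1+\varepsilon$ is known in the migration model on identical machines, by Sanders, Sivadasan, and Skutella [17] and, with departures, by Skutella and Verschae [18]. The bound in [17] holds per round, and such a bound must be exponential in $1/\varepsilon$ [10]. On related machines, Maack [16] gives ratio $8/3+\varepsilon$ with amortized migration. Albers and Hellwig [1] count moves on identical machines. They allow $O(m)$ moves after the last arrival and obtain a ratio tending to about 1.4659.

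Our main tool maintains a point in a shrinking feasible region, as in nested convex body chasing [4]; see also [7]. In contrast to that work, we need integer points and a separate movement bound for every coordinate and every magnitude.

### 1.2. The approach by Sanders, Sivadasan, and Skutella [17]

After rounding, a schedule on identical machines is described by an integer program of constant dimension that counts the machines of each configuration. An arrival changes the right-hand side only slightly. By a sensitivity theorem of Cook et al. [9], it suffices to repack constantly many machines.

This bounds the volume moved per arrival, but it does not control which jobs move. One expensive job may be repacked in every round, and one big job may displace arbitrarily many small ones. On related machines, moreover, the dimension of the program is no longer constant.

### 1.3. Our framework and our contribution

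We also use configurations and the theorem of Cook et al., but we aim for a different invariant. Picture the machines of one configuration as a stack. We ensure that, *for every $r$ simultaneously*, the lowest $r$ positions of each stack change only $O(r)$ times during the whole run for a fixed target makespan.

Section 2.1 achieves this for a class of integer programs of unbounded dimension, by lexicographically maximizing truncations of the variables. Section 2.2 turns the invariant into a bound for each job. Sections 2.3–2.5 apply these tools to the two machine environments when the target makespan is known. Section 2.6 removes that assumption and proves the main result, Theorem 4. In Section 3 we show that the analogous statement for maximizing the minimum load is false.

## 2. Online load balancing

### 2.1. Online integer programs

For a nonnegative sequence $f$ with $f(0)=0$ and a number $r\ge1$, let
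$$\operatorname{var}_r(f)=\sum_{t\ge1}\big|\min\{f(t),r\}-\min\{f(t-1),r\}\big|.$$
This quantity is nondecreasing in $r$. We call $f$ *$\Gamma$-steady* if $\operatorname{var}_r(f)\le\Gamma r$ for all $r\ge1$.

A *chain system* of width $d$ has blocks $0,\dots,B$, each consisting of at most $d$ nonnegative integer variables. It comes with numbers $N_b$, $b\in\mathbb Z$, such that $N_b=0$ for $b<0$, $N_0\ge1$, and $N_{b+1}\ge2N_b$. All constraints are linear "$\le$" inequalities with integer coefficients in $[-d,d]$. They are of two kinds.

* A *capacity constraint* involves one block and has nonnegative coefficients and a fixed right-hand side. The capacity constraints imply $x_v\le dN_b$ for each variable $v$ of block $b$.
* A *linking constraint* has an index $a\in\{-2,\dots,B\}$ and involves only the blocks in $\{a,a+1,a+2\}\cap[0,B]$, which we call its blocks. Its right-hand side is revealed in each round and never increases.

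An *exact solution* is a nonnegative integer vector satisfying all constraints. A *$\sigma$-relaxed solution* may violate each linking constraint of index $a$ by at most $\sigma N_a$.

**Theorem 1.** *For all $d$ and $\sigma\in(0,1]$, there are a constant $\Gamma$ and a deterministic online algorithm with the following property. For every chain system of width $d$ that has an exact solution in every round, the algorithm maintains a $\sigma$-relaxed solution in which every coordinate is $\Gamma$-steady. For fixed $d$ and $\sigma$, a round takes time polynomial in $N_B$ and the size of the system.*

We use Theorem 5 of Cook et al. [9] with the zero objective. Let $A$ be an integer matrix with $k$ columns whose subdeterminants have absolute value at most $\Delta_A$. If $Ax\le h$ and $Ax\le h'$ both have integer solutions, then each integer solution of the first system is within $\ell_\infty$-distance $k\Delta_A(\|h-h'\|_\infty+2)$ of an integer solution of the second. Hence there is a positive integer $H=H(d)$ with the following property.

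**(P)** Suppose a system with at most $5d$ variables and integer coefficients in $[-d,d]$ has an integer solution. If an integer vector violates no inequality by more than $\nu\in\mathbb Z_{\ge0}$, then it is within $\ell_\infty$-distance $H\nu$ of an integer solution.

In this subsection, $O(\cdot)$ hides constants depending on $d$ and $\sigma$. Set
$$\Lambda=(2dH+3)^{5d},\qquad R=9d^5H\Lambda/\sigma,\qquad M=\lceil12d^3R/\sigma\rceil.$$
Changing every variable by at most $\nu$ changes the left-hand side of a linking constraint by at most $3d^2\nu$.

For $1\le\kappa\le B$, *cut* $\kappa$ separates block $\kappa-1$ from block $\kappa$. The linking constraints of index $\kappa-2$ and $\kappa-1$ *cross* it. The cut is *soft* if $N_{\kappa+1}\le RN_{\kappa-2}$, which requires $\kappa\ge2$. The soft cuts divide the blocks into *segments*. The system of an interval of blocks consists of its capacity constraints and of the linking constraints all of whose blocks lie in it.

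We first treat a single segment, where the numbers $N_b$ grow rapidly.

**Lemma 1.** *Consider the system of a segment, together with any fixed lower and upper bounds on single variables. If it has an exact solution in every round, then one can maintain a $\sigma$-relaxed solution within the bounds such that $\operatorname{var}_r(x_v)\le\Lambda^2\max\{r,N_{b-2}\}$ for all $r\ge1$ and all variables $v$ of each block $b$.*

**Proof.** At *scale* $i\in\mathbb Z_{\ge0}$, call block $b$ *finished* if $dN_b\le\Lambda^{i-1}$, *waiting* if $N_{b-2}\ge\Lambda^i$, and *active* otherwise. The active scales of $b$ form a nonempty interval. It ends with the first $i$ for which $\Lambda^i\ge dN_b$.

Fix a scale $i$ at which some block is unfinished, and let $f$ be the first such block. The *window* consists of those blocks among $f,\dots,f+4$ that lie in the segment. If the segment contains block $f+2$, then cut $f+2$ is not soft, so
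$$N_{f+3}>RN_f>R\Lambda^{i-1}/d=9d^4H\Lambda^i/\sigma.\tag{1}$$
In particular, all blocks after the window are waiting.

A *step* is a pair $e=(v,i)$ such that the block of $v$ is active at scale $i$. There are at most $5d$ steps per scale. Order the steps by scale, breaking ties in a fixed way, and put $z_e=\min\{x_v,\Lambda^i\}$. In round $t$, the algorithm chooses the relaxed solution $x(t)$ whose vector $z(t)$ is lexicographically largest.

We claim that for every step $e=(v,i)$ and every $t\ge1$,
$$z_e(t+1)\le z_e(t)+dH\Delta,\qquad\text{where }\Delta=\sum_{e'<e}|z_{e'}(t+1)-z_{e'}(t)|.\tag{2}$$
Fix the variables of the finished blocks to their values in $x(t)$. Let $\mathcal L$ be the system in the window variables that consists of

* their nonnegativity constraints, capacity constraints and bounds,
* the relaxed linking constraints of round $t$ with index at most $f+2$, and
* the inequalities $x_{v'}\ge z_{e'}(t)$ for all steps $e'=(v',i')<e$ with $v'$ in the window.

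The window part of $x(t)$ solves $\mathcal L$. The window part of $x(t+1)$ violates $\mathcal L$ by at most $d\Delta$. Indeed, right-hand sides do not increase, and every finished variable equals $z_{e'}$ for its last step $e'<e$. By (P), $\mathcal L$ still has an integer solution after we add the inequality
$$x_v\ge\zeta:=z_e(t+1)-dH\Delta.$$

Now let $x^\star$ be an exact solution of round $t$. Its window part violates the enlarged system by at most $3d^2\Lambda^i$, since the finished variables, the values $z_{e'}(t)$ and $\zeta$ are all at most $\Lambda^i$. By (P), the enlarged system has an integer solution $w$ within distance $3d^2H\Lambda^i$ of the window part of $x^\star$.

Combine $x(t)$ on the finished blocks, $w$ on the window, and $x^\star$ on the later blocks. A linking constraint of index $a\ge f+3$ contains no finished variable. It is therefore violated by at most $9d^4H\Lambda^i$, which is at most $\sigma N_a$ by (1). So the combined vector is a relaxed solution of round $t$. It has $z_{e'}\ge z_{e'}(t)$ for all $e'<e$, and $z_e\ge\zeta$. Lexicographic maximality gives $z_e(t)\ge\zeta$, which proves (2).

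Let $S$ be the sum of the total variations of $z_{e'}$ over all $e'<e$. By (2), the increases of $z_e$, including that of round 1, sum to at most $\Lambda^i+dHS$. The decreases sum to no more. Including step $e$ thus raises $S$ to at most $(2dH+3)\max\{S,\Lambda^i\}$. By induction and the choice of $\Lambda$, the steps of scales $0,\dots,i$ have total variation at most $\Lambda^{i+1}$.

Given $v$ in block $b$ and $r\ge1$, let $i$ be the first active scale of $b$ with $\Lambda^i\ge r$, or its last active scale if there is none. Then $\operatorname{var}_r(x_v)\le\Lambda^{i+1}$ and $\Lambda^i\le\Lambda\max\{r,N_{b-2}\}$. □

Near a soft cut, it suffices to fix the variables approximately.

**Lemma 2.** *Under the assumptions of Theorem 1, consider an interval consisting of at most $2M$ segments. One can maintain a $\sigma$-relaxed solution of its system with $\operatorname{var}_r(x_v)=O(\max\{r,N_{b-2}\})$ for all $r\ge1$ and all variables $v$ of each of its blocks $b$.*

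**Proof.** For each soft cut $\kappa$ inside the interval, divide $[0,dRN_{\kappa-2}]$ into $\lceil3d^3R/\sigma\rceil$ equal closed ranges. A *cell* selects one of these ranges for each such cut $\kappa$ and each variable of the interval in blocks $\kappa-2,\dots,\kappa+1$. There are $O(1)$ cells, and every exact solution lies in one of them. A cell that contains no exact solution never contains one again.

Use the first cell that contains an exact solution, and run Lemma 1 on each segment with the ranges as bounds. Restart whenever the cell changes. There are $O(1)$ restarts, which gives the variation bound.

It remains to check a constraint of index $a$ that crosses a soft cut $\kappa$. On each of its variables, our vector is within $\sigma N_{\kappa-2}/(3d^2)$ of an exact solution in the same cell. The violation is thus at most $\sigma N_{\kappa-2}\le\sigma N_a$. □

To handle arbitrarily many segments, we average over shifted decompositions, in the spirit of [13].

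**Proof of Theorem 1.** We construct a $3\sigma$-relaxed solution, which suffices after replacing $\sigma$ by $\sigma/3$.

*Averaging.* Let $\kappa_1<\kappa_2<\cdots$ be the soft cuts, and put $\kappa_l=B+1$ if there are fewer than $l$ of them. For $h\in\{M+1,\dots,2M\}$, split the blocks at $\kappa_h,\kappa_{h+M},\kappa_{h+2M},\dots$. Let $x^h$ be obtained by applying Lemma 2 to each piece. For the first piece, every $h$ uses the restriction of one common run on the blocks below $\kappa_{2M}$. Hence all $x^h$ agree on the blocks $b\le M+1$.

A linking constraint of index $a$ crosses a splitting cut for at most two values of $h$. In that case its variables are at most $dRN_a$, and comparison with an exact solution bounds the violation by $3d^3RN_a$. Thus the average $\bar x$ of the $M$ vectors $x^h$ violates the constraint by at most $2\sigma N_a$. The average also satisfies the capacity constraints. Since
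$$\min\{\bar x_v,r\}=\min\Big\{\tfrac1M\sum_h\min\{x_v^h,Mr\},\,r\Big\},$$
we have $\operatorname{var}_r(\bar x_v)=O(\max\{r,N_{b-2}\})$ for $v$ in block $b$.

*Rounding.* Fix $v$ in block $b$ and let $\eta=\sigma N_{b-2}/(3d^2)$. If $\eta<4$, then $N_{b-2}<M$ and hence $b\le M+1$. In this case $\bar x_v$ is integral and $O(1)$-steady, and we set $x_v=\bar x_v$.

If $\eta\ge4$, we keep $x_v$ unchanged as long as $\bar x_v-\eta\le x_v\le\bar x_v$. When this fails, we *reset* $x_v$ to $\lfloor\max\{\bar x_v-\eta/2,0\}\rfloor$. Round 0 counts as a reset. Rounding down preserves the capacity constraints and adds at most $\sigma N_a$ to the violation of a linking constraint of index $a$.

The values of $\bar x_v$ at two consecutive resets differ by some $\theta\ge\eta/4\ge1$, and $x_v$ changes by at most $2\theta$. Suppose $\min\{x_v,r\}$ changes. Then one of the two values of $\bar x_v$ is below $r+\eta$. So the period between the resets contributes at least $\min\{\theta,r+\eta\}$ to $\operatorname{var}_{2(r+\eta)}(\bar x_v)$. The change of $\min\{x_v,r\}$ is at most
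$$\min\{r,2\theta\}\le\frac{8r}{r+\eta}\min\{\theta,r+\eta\}.$$
This inequality is clear for $\theta\ge r+\eta$. Otherwise, the right-hand side is at least $2\theta$ if $r\ge\eta$, and at least $r$ if $r<\eta$. Summing over all resets gives $\operatorname{var}_r(x_v)\le\frac{8r}{r+\eta}\cdot O(r+\eta)=O(r)$.

*Running time.* Each variable has at most $dN_B+1$ values, and each constraint involves at most three consecutive blocks. All feasibility tests and lexicographic optimizations can therefore be done by dynamic programming over the blocks. □

### 2.2. From slots to jobs

Consider $D$ stacks with integer heights $h_v(t)$. In round $t$, stack $v$ offers the *slots* numbered $1,\dots,h_v(t)$. Interchangeable jobs arrive, possibly several in one round, and must occupy distinct slots. Let $n(t)$ be their number in round $t$.

**Lemma 3.** *Suppose all heights are $\Gamma$-steady for an integer $\Gamma\ge1$, and $\sum_vh_v(t)\ge n(t)$ in every round. Then the jobs can be kept in distinct slots online such that*

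1. *each job changes its slot $O(D^2\Gamma)$ times, and*
2. *jobs leave slots of stack $v$ at most $4D\Gamma\max_th_v(t)$ times in total.*

**Proof.** A job is *evicted* when its slot vanishes or is taken by another job. Jobs start as *ordinary*. An ordinary job without a slot takes any free slot with number at most $n(t)$. Such a slot exists because $\sum_v\min\{h_v(t),n(t)\}\ge n(t)$.

On its $8D^2\Gamma$-th eviction, a job becomes a *veteran*. Veterans are numbered $\rho=1,2,\dots$ in order of creation. Whenever veteran $\rho$ needs a slot, it takes slot $\rho$ of a currently tallest stack and evicts the occupant, if any. Veterans thus never evict one another.

We show by induction that $\rho\le n(t)/(2D)$ when veteran $\rho$ is created. A veteran satisfying this bound always enters a stack of height at least $2\rho$. It is evicted only when that height drops below $\rho$. Since $\operatorname{var}_{2\rho}(h_v)\le2\Gamma\rho$, this happens at most $2\Gamma$ times per stack. The veteran therefore takes a slot at most $3D\Gamma$ times.

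When veteran $\rho$ is created in round $t$, ordinary jobs have suffered at least $8D^2\Gamma\rho$ evictions. Ordinary jobs have only used slot numbers up to $n(t)$, so at most $D\Gamma n(t)$ of these evictions are due to vanishing slots. At most $3D\Gamma\rho$ are due to earlier veterans. Hence $(8D-3)\rho\le n(t)$, which completes the induction and proves the first statement.

For the second, let $h^\star=\max_th_v(t)$. Slots of stack $v$ vanish at most $\Gamma h^\star$ times. Only veterans with $\rho\le h^\star$ can enter this stack, and each does so at most $3D\Gamma$ times. □

### 2.3. Big jobs on related machines

From now on, $1/\delta\ge4$ is an integer. In this and the next subsection we prove the following.

**Theorem 2.** *Suppose we are given $T$ such that all jobs can be scheduled on the related machines with makespan at most $T$. Then a deterministic online algorithm maintains makespan at most $(1+9\delta)(1+\delta)^3T$ and assigns each job $O_\delta(1)$ times.*

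**Rounding.** We round in the manner of Hochbaum and Shmoys [14]. Give machine $i$ the capacity $Ts_i$. Discard every machine whose capacity is less than $\delta/m$ times the largest one. The jobs of these machines fit on a largest machine if its capacity grows by a factor $1+\delta$. Multiply all remaining capacities by $(1+\delta)^2$, and scale the instance so that the largest capacity is 1.

A number in $(\delta^{b+1},\delta^b]$ has *level* $b$. The multiples of $\delta^{b+2}$ in this range are the *grid values* of level $b$, and there are at most $\delta^{-2}$ of them. Round all sizes and capacities up to the grid. This increases each by a factor of at most $1+\delta$, so the rounded jobs fit into the rounded capacities $u_i$. It suffices to keep the total size on each machine $i$ at most $(1+9\delta)u_i$.

Let $B$ be the largest level of a machine, $P_b$ the total capacity of the machines of level at most $b$, and $N_b=P_b/\delta^b$. Then $N_0\ge1$, $N_{b+1}\ge2N_b$, and $N_B\le m^2/\delta$. A job of level $\ell$ fits only on machines of level at most $\ell$. On a machine $i$ of level at most $\ell-2$, its size is less than $\delta u_i$.

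**The chain system.** Let $m_u$ be the number of machines of capacity $u$. A *configuration* for a capacity $u$ of level $b$ is a multiset $C$ of grid values of levels $b$ and $b+1$ with sum at most $u$. We write $C_p$ for the multiplicity of $p$ in $C$.

Block $b$ has a variable $y_{u,C}$ for each such pair $(u,C)$, and a variable $q_p$ for each grid value $p$ of level $b+2$. Its capacity constraints are $\sum_Cy_{u,C}\le m_u$ and $q_p\le P_b/p$.

Let $S_{b,p}=\sum C_py_{u,C}$, summed over block $b$. Let $n_p(t)$ be the number of jobs of size $p$, and $V_b(t)$ the total size of the jobs of level at most $b$. Reading nonexistent variables as zero, the linking constraints are
$$S_{\ell-1,p}+S_{\ell,p}+q_p\ge n_p(t)\qquad\text{for $p$ of level }\ell\le B+2,\tag{3}$$
$$\sum_{p\text{ of level }b+1}p\,(S_{b,p}+q_p)+\sum_{p\text{ of level }b+2}p\,q_p\le P_b-V_b(t)\qquad\text{for }0\le b<B.\tag{4}$$
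We negate (3) and give it index $\ell-2$. We divide (4) by $\delta^{b+4}$ and give it index $b-1$. The result is a chain system of width $O_\delta(1)$.

Every feasible packing yields an exact solution. Let $y$ count the configurations formed by the jobs of levels $b$ and $b+1$ on the machines of level $b$. For $p$ of level $\ell$, let $q_p$ count the jobs of size $p$ on machines of level at most $\ell-2$. Then (3) holds with equality. Constraint (4) holds because all jobs counted on its left-hand side or in $V_b(t)$ lie on machines of level at most $b$.

**Slots.** Apply Theorem 1 with $\sigma=\delta$. For each pair $(u,C)$, keep a list of $y_{u,C}$ machines of capacity $u$. The lists are disjoint, and they shrink and grow only at their ends.

For a size $p$ of level $\ell\le B+2$, each list with $C_p>0$ gives a stack of height $C_py_{u,C}$. Its slot number $h$ lies on machine number $\lceil h/C_p\rceil$ of the list. We add two *virtual* stacks, of heights $q_p$ and $\lfloor\delta N_{\ell-2}\rfloor$. The second one covers the permitted violation of (3). There are $O_\delta(1)$ stacks for each size, all $O_\delta(1)$-steady, so Lemma 3 applies.

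A job in a slot on a machine is *seated*. Seated jobs respect the capacities. Jobs in virtual slots and jobs of level greater than $B+2$ are *small*. Every small job has level at least 2.

For $b<B$, let $W_b$ be the current set of jobs that are seated on a machine of level at most $b$, or are small and of level at most $b+2$. Let $W_B$ be the set of all jobs.

**Lemma 4.** *For $0\le b\le B$ the following hold.*

1. *The total size of $W_b$ is always at most $(1+3\delta)P_b$.*
2. *Summed over all rounds, the total size of the jobs that leave their slot while in $W_b$ is $O_\delta(P_b)$.*

**Proof.** For $b=B$, all jobs together have size at most $P_B$, and each changes its slot $O_\delta(1)$ times. Now let $b<B$.

Constraint (4) is violated by at most $\delta^{b+5}N_{b-1}\le\delta P_b$. The second virtual stacks of level $\ell$ hold size at most $\delta^{-2}\cdot\delta^\ell\cdot\delta N_{\ell-2}=\delta P_{\ell-2}$. Adding this for $\ell=b+1$ and $\ell=b+2$ proves the first statement.

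The jobs of level at most $b$ have total size at most $P_b$, and each changes its slot $O_\delta(1)$ times. Every other job of $W_b$ lies in one of $O_\delta(1)$ stacks whose height times job size never exceeds $P_b$. The second part of Lemma 3 bounds the departures from these stacks. □

### 2.4. Small jobs on related machines

Let $b_1=0$, and let $b_{g+1}$ be the first level $b$ with $P_b>(1+\delta)P_{b_g}$, as long as one exists. Put $b'_g=b_{g+1}-1$, or $b'_g=B$ for the last $g$. Let $\mathcal M_g$ be the set of machines of level at most $b_g$, and let $\mathcal M_0=\emptyset$.

Seated jobs have *rank* 0. A small job of level $\ell$ has rank $g$ if $b_g\le\min\{\ell-2,B\}\le b'_g$. It will only use machines $i\in\mathcal M_g$, where its size is less than $\delta u_i$. Write $L_g(i)$ for the total size of the jobs of rank at most $g$ on machine $i$.

**Proof of Theorem 2.** We maintain a *tentative schedule*. In each round, first take every job whose slot has changed off its machine, and put every newly seated job on the machine of its slot. Then do the following for $g=1,2,\dots$ in turn.

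1. While a machine $i$ with $L_g(i)>(1+7\delta)u_i$ holds a job of rank $g$, take such a job off.
2. Put each unplaced job of rank $g$ on a machine $i\in\mathcal M_g$ with $L_g(i)<(1+5\delta)u_i$.

The machine in step 2 exists. Indeed, the unplaced job and all jobs of rank at most $g$ on $\mathcal M_g$ belong to $W_{b'_g}$. By Lemma 4, their total size is at most $(1+3\delta)(1+\delta)P_{b_g}\le(1+5\delta)P_{b_g}$. Considering the largest rank present on a machine $i$ shows that it ends the round with total size at most $(1+7\delta)u_i$.

To count the placements of rank $g$, consider
$$\Psi_g=\sum_{i\in\mathcal M_g}\min\{L_g(i),(1+6\delta)u_i\}\le(1+6\delta)P_{b_g}.$$
Placing a job of rank $g$ increases $\Psi_g$ by exactly its size. Step 1 never decreases $\Psi_g$, since a removal of rank $g'\le g$ leaves $L_g(i)\ge L_{g'}(i)>(1+6\delta)u_i$. So $\Psi_g$ decreases only when a job of $W_{b'_g}$ leaves its slot. By Lemma 4, the placements of rank $g$ have total size $O_\delta(P_{b_g})$ over the whole run.

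The real schedule follows the tentative one, with one exception. A job that has been placed $\beta_0$ times in step 2 is *retired*. It goes to a final machine, while a copy of it remains in the tentative schedule. For a large enough constant $\beta_0=O_\delta(1)$, the retired jobs of rank $g$ have total size at most $\delta^2P_{b_g}/2$.

The machines in $\mathcal M_g\setminus\mathcal M_{g-1}$ have total capacity at least $\delta P_{b_g}/2$. So a retiring job of rank $g$ can be put on one of them, say $i$, that holds less than $\delta u_i$ of retired jobs. These machine sets are disjoint for different $g$. Retirement therefore adds at most $2\delta u_i$ to machine $i$, for a total of at most $(1+9\delta)u_i$.

Each job is seated $O_\delta(1)$ times, placed as a small job at most $\beta_0$ times, and retired at most once. □

### 2.5. Few machine types

Here a single block suffices. The new difficulty is that a job can be big on one type and arbitrarily small on another.

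**Theorem 3.** *Suppose we are given $T$ such that all jobs can be scheduled on the unrelated machines of $K$ types with makespan at most $T$. Then a deterministic online algorithm maintains makespan at most $(1+9\delta)T$ and assigns each job $O_{\delta,K}(1)$ times.*

**Proof.** Let $T=1$. Type $k$ has $m_k\ge1$ machines, on which job $j$ takes time $p_{k,j}$. Choose a positive integer $\lambda$ such that $\Pi:=((\lambda+K)\delta^{-2}+1)^K$ satisfies $\delta^\lambda\Pi\le\delta$.

*Profiles.* An entry $p_{k,j}>1$ is *forbidden*. An entry in $(\delta^\lambda,1]$ is *big*, and we round it up to the grid of Section 2.3. The other entries are *small*.

If $j$ has small entries, its *weight* $w_j$ is the minimum of $p_{k,j}/m_k$ over them. We also forbid the small entries with $p_{k,j}/m_k>Kw_j/\delta$. For every other small entry, we round $p_{k,j}/(m_kw_j)$ down to a multiple $\alpha\in[1,K/\delta]$ of $\delta$, so that
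$$\alpha m_kw_j\le p_{k,j}\le(1+\delta)\alpha m_kw_j.$$
The *profile* $\pi$ of a job records, for each type $k$, either "forbidden", the rounded big entry, or the number $\alpha=\alpha_{\pi,k}$. There are at most $\Pi$ profiles.

*Budgets.* A *budget* selects a multiple $a_{\pi,k}\in[0,2]$ of $\delta^2/(K\Pi)$ for each profile $\pi$ and each of its allowed small entries $k$. There are $O_{\delta,K}(1)$ budgets.

Given a budget, sort the jobs of profile $\pi$ by nondecreasing weight, breaking ties by arrival. The jobs in the longest prefix of total weight at most $\sum_ka_{\pi,k}$ are *inside*. All other jobs, including those without small entries, are *outside*. An outside job remains outside. Let $n_\pi(t)$ be the number of outside jobs of profile $\pi$.

A configuration $C$ for type $k$ is a multiset of profiles that are big on $k$ and have total rounded size $|C|\le1+\delta$. Consider the following constraints, for all $k$ and $\pi$:
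$$\sum_Cy_{k,C}\le m_k,\qquad\sum_C|C|\,y_{k,C}\le m_k\Big(1+3\delta-\sum_\pi\alpha_{\pi,k}a_{\pi,k}\Big),\qquad\sum_{k,C}C_\pi y_{k,C}\ge n_\pi(t).\tag{5}$$

In every round, (5) has a nonnegative integer solution for some budget. To see this, take a schedule of makespan at most 1, and let $y$ count its configurations of big entries. The jobs using forbidden small entries have total weight at most $K\cdot\delta/K=\delta$. Transfer each of them to a type that attains its weight, where $\alpha=1$. Let $a_{\pi,k}$ be the total weight of profile $\pi$ that now uses the small entry $k$, rounded up.

In the middle constraint of (5), rounding the big entries, transferring jobs, and rounding the budget each cost at most $\delta m_k$. So this constraint holds, and it implies $a_{\pi,k}\le2$. The last constraint holds because, in each profile, at least as many jobs are inside as use small entries.

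*The algorithm.* Use the first budget for which (5) is feasible, and restart with all jobs whenever it changes. An infeasible budget stays infeasible, so there are $O_{\delta,K}(1)$ restarts.

Between restarts, (5) is a chain system with one block and $N_0=m$, once the middle constraints are divided by $\delta^{\lambda+1}$. The last constraints are the linking constraints and get index $-2$, so Theorem 1 satisfies them exactly. We seat the outside jobs of each profile by Lemma 3, using lists of machines as in Section 2.3.

In each round, we first remove the jobs that have ceased to be inside. A new inside job of profile $\pi$ then picks a type $k$ on which the inside jobs of $\pi$ weigh less than $a_{\pi,k}$. Such a type exists by the definition of the prefix. The job keeps this type while it is inside. Each $a_{\pi,k}$ is exceeded by at most one job, so the total load on type $k$ is at most
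$$(1+\delta)(1+3\delta)m_k+\delta^\lambda\Pi\le(1+6\delta)m_k.$$
Thus an unplaced inside job can always be put on a machine of its type with load below $1+6\delta$. Whenever an outside job is seated on a machine, we take all inside jobs off that machine and place them again in this way. All loads in this tentative schedule are at most $1+7\delta$.

By the second part of Lemma 3, jobs are seated on type $k$ only $O_{\delta,K}(m_k)$ times. So the total size taken off machines of this type by seatings is $O_{\delta,K}(m_k)$. Choose $\beta_0=O_{\delta,K}(1)$ so large that the jobs taken off $\beta_0$ times have total size at most $\delta m_k$. As in Section 2.4, we retire these jobs on their type until the next restart, which adds at most $2\delta$ to each load. Every job is then assigned $O_{\delta,K}(1)$ times. □

### 2.6. The final algorithm

**Theorem 4.** *Consider jobs that arrive online and never depart, either on related machines or on unrelated machines of $K$ types. For every $\varepsilon>0$, there is a deterministic $(1+\varepsilon)$-competitive algorithm that assigns each job at most $\beta$ times, where $\beta$ depends only on $\varepsilon$ (and $K$). In particular, its reassignment factor is at most $\beta$ for every choice of the costs $c_j$. For fixed $\varepsilon$ (and $K$), it runs in polynomial time.*

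**Proof.** We remove the knowledge of $T$ by freezing old jobs, similarly to [15]. In round $t$, compute a $(1+\delta)$-approximate schedule $A_t$ of all jobs with an offline approximation scheme [14, 8]. Let $T(t)$ be the smallest integer power of $1+\delta$ that bounds the makespans of $A_1,\dots,A_t$. Then
$$C^\star_{\max}(t)\le T(t)\le(1+\delta)^2C^\star_{\max}(t).$$

*Phase* $\varphi$ consists of the rounds with $T(t)=(1+\delta)^\varphi$. Let $\omega=\lceil\log_{1+\delta}\delta^{-2}\rceil$. During phase $\varphi$, the jobs that arrived in a phase $\varphi'\le\varphi-\omega$ are *frozen*. They stay where $A_{t'}$ puts them, for the last round $t'$ of phase $\varphi'$. On each machine, the frozen jobs have load at most
$$\sum_{\varphi'\le\varphi-\omega}(1+\delta)^{\varphi'}\le2\delta\,T(t).$$
All other jobs, including those that arrive during the phase, are given to a fresh run of Theorem 2 or Theorem 3 with $T=(1+\delta)^\varphi$.

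The competitive ratio is at most $\big((1+9\delta)(1+\delta)^3+2\delta\big)(1+\delta)^2$, which is at most $1+\varepsilon$ for small enough $\delta$. Each job takes part in at most $\omega$ runs and is frozen at most once. Since $N_B$ is polynomial in $m$ in both applications of Theorem 1, the running time is polynomial. □

## 3. Concluding remarks

The dependence on $K$ in Theorem 4 is necessary. Take $K$ machines and a unit job that may run anywhere. Then release $K-1$ unit jobs, each eligible only on the machine that currently holds the first job. The optimum remains 1, so a deterministic algorithm with ratio below 2 assigns the first job $K$ times.

Berndt, Eberle, and Megow [6] remark that their ratios agree in all three reassignment models, and they propose to study the maximization of the minimum load. For that objective the models differ. On identical machines, constant amortized migration suffices for ratio $1+\varepsilon$ [18], whereas constant recourse gives no constant ratio.

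**Proposition 1.** *On $m$ identical machines with unit costs, every algorithm that keeps the minimum load within a factor $\alpha$ of the optimum after each arrival has reassignment factor at least $(\ln m)/(4\alpha)$.*

**Proof.** Release $m$ jobs of size 1, followed by $m-1$ jobs of size $m$. Let $k\in[m]$. After $m-k$ of the big jobs, the optimum is at least $\lfloor m/k\rfloor\ge m/(2k)$, and at least $k$ machines have no big job. Hence at least $k$ machines each receive a unit job at least $m/(2k\alpha)$ times during the run. As this holds for every $k$, the number of assignments is at least $\sum_{k=1}^m m/(2k\alpha)\ge(m\ln m)/(2\alpha)$. There are fewer than $2m$ jobs. □

Thus an approximation scheme in the migration model does not in general carry over to other reassignment costs. Theorem 4 shows that for the makespan, on related machines and on few machine types, one scheme serves all costs at once.

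Two questions remain. Our constant $\beta$ grows much faster than exponentially in $1/\varepsilon$, and we do not know the right order of growth. The lower bound of [10] concerns migration per round, which we do not bound. We also leave open the common generalization of our two environments, in which there are $K$ machine types with arbitrary speeds within each type.

## References

[1] S. Albers, M. Hellwig, On the value of job migration in online makespan minimization, Algorithmica 79 (2017); arXiv:1111.0773.

[2] M. Andrews, M.X. Goemans, L. Zhang, Improved bounds for on-line load balancing, Algorithmica 23 (1999) 278–301.

[3] B. Awerbuch, Y. Azar, S.A. Plotkin, O. Waarts, Competitive routing of virtual circuits with unknown duration, J. Comput. Syst. Sci. 62 (2001) 385–397.

[4] N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, S.W. Umboh, Nested convex bodies are chaseable, in: SODA, 2018.

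[5] M.A. Bender, M. Farach-Colton, S.P. Fekete, J.T. Fineman, S. Gilbert, Cost-oblivious storage reallocation, ACM Trans. Algorithms 13 (2017).

[6] S. Berndt, F. Eberle, N. Megow, Online load balancing with general reassignment cost, Oper. Res. Lett. 50 (2022) 322–328.

[7] S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak, Chasing positive bodies, in: FOCS, 2023.

[8] V. Bonifaci, A. Wiese, Scheduling unrelated machines of few different types, arXiv:1205.0974, 2012.

[9] W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos, Sensitivity theorems in integer linear programming, Math. Program. 34 (1986) 251–264.

[10] M.A. Deppert, D. Fischer, C. Mathwieser, J. Verschae, An exponential lower bound on the migration factor for online makespan scheduling, arXiv:2612.11324, 2026.

[11] E.F. Grove, M.-Y. Kao, P. Krishnan, J.S. Vitter, Online perfect matching and mobile computing, in: WADS, 1995.

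[12] A. Gupta, A. Kumar, C. Stein, Maintaining assignments online: matching, scheduling, and flows, in: SODA, 2014, pp. 468–479.

[13] D.S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1985) 130–136.

[14] D.S. Hochbaum, D.B. Shmoys, A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach, SIAM J. Comput. 17 (1988) 539–551.

[15] R. Krishnaswamy, S. Li, V. Suriyanarayana, Online unrelated-machine load balancing and generalized flow with recourse, in: STOC, 2023; arXiv:2211.16216.

[16] M. Maack, Online load balancing on uniform machines with limited migration, arXiv:2209.00565, 2022.

[17] P. Sanders, N. Sivadasan, M. Skutella, Online scheduling with bounded migration, Math. Oper. Res. 34 (2009) 481–498.

[18] M. Skutella, J. Verschae, Robust polynomial-time approximation schemes for parallel machine scheduling with job arrivals and departures, Math. Oper. Res. 41 (2016) 991–1021.

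[19] J.R. Westbrook, Load balancing for response time, J. Algorithms 35 (2000) 1–16.
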